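# Vibrational Stabilizability of Homogeneous Stochastic Hybrid Systems with Periodic or Poisson Jumps: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when zero-mean vibrations can exponentially stabilize a class of stochastic hybrid dynamical systems. The plants are homogeneous of degree one in a state of dimension $n\ge2$. They have finitely many logic modes, known to the controller, and jumps of bounded gain, driven by i.i.d. inputs and by a periodic or Poisson clock. For every moment, and for almost sure growth, we give a variational formula for the least growth rate achievable by Lipschitz divergence-free feedback. This rate is approached by periodic zero-mean signals acting on the traceless linear vector fields and on one fixed nonlinear field. For linear single-mode plants with uniformly invertible jumps, the almost sure criterion is the classical volume condition plus an entropy term. This term vanishes exactly when a group associated with the jumps has amenable closure. For linear single-mode plants we also find the exact mean-square limit of linear vibrations, which can be arbitrarily worse.

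## I. INTRODUCTION

Since Kapitza's inverted pendulum, zero-mean oscillations have been used to stabilize systems whose state is not measured. The basic existence theorem is due to Meerkov [1]: for nonderogatory $A$, the system $\dot x=Ax$ can be stabilized by adding a periodic zero-mean matrix to $A$ if and only if $\operatorname{tr}A<0$. Related results cover nonlinear plants [2], stabilization by noise [3], and stabilization by rotation [4].

These results rest on two facts:

(a) A vibration does not change the growth rate of volume, so the growth rate of the state cannot be brought below $\operatorname{tr}A/n$.

(b) A fast vibration can distribute the change of volume evenly over all directions. This is proved by averaging.

Averaging has since been developed for hybrid systems [5], [6]. Poveda [7] extended it to stochastic hybrid dynamical systems (SHDS) in the framework of [8]. There, stability or recurrence of a system with oscillating flows and random jumps follows from a Lyapunov-Foster function for its average. Singular perturbations are treated in [9]. Hybrid vibrational control is among the applications proposed in [7].

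These tools give sufficient conditions for an oscillation that has already been chosen. They do not identify the plants for which a stabilizing oscillation exists. To our knowledge, Meerkov's theorem has no counterpart for systems with random jumps. The natural guess is to add the mean logarithmic change of volume at jumps to the trace. We show that this guess is wrong in general.

In this paper, we solve the existence problem for homogeneous plants with known logic modes and periodic or Poisson jumps of bounded gain. Theorem 1 gives the optimal growth rate of every moment, and the optimal almost sure rate. Its lower bound holds for every Lipschitz divergence-free feedback vanishing at the origin. Its upper bound uses only matrix vibrations and one additional scalar channel, which is the same for all plants. Corollary 1 gives a local criterion for nonlinear plants with a homogeneous approximation.

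Consider a linear plant $\dot x=Ax$ with jumps $x^+=Gx$ at rate $\rho$, where $G$ and $G^{-1}$ are bounded. Theorem 2 shows that almost sure exponential stabilization is possible if and only if
$$\operatorname{tr}A+\rho\,\mathbb E\log|\det G|+\rho\,\mathsf H<0. \tag{1}$$
Here $\mathsf H\ge0$ is an entropy that depends only on the law of $G$ and on the type of clock. Thus, the plant must dissipate enough volume to pay for the randomness of the jumps as well as for their expansion. Theorem 3 gives the mean-square limit of purely linear vibrations.

The use of entropy to bound Lyapunov exponents is due to Furstenberg [10]. The closest earlier result is that of Gorodetski and Kleptsyn [11], who bound the growth of non-stationary random matrix products from below by a minimal mutual information. Their argument gives a necessary condition similar to (1) for linear controls and periodic jumps, with a minimum over all probability measures. Here the infimum is over densities, nonlinear controls and all moments are covered, and the bound is sharp. Sayag and Shalom [12] studied entropy minimization over a measure class, and its relation to amenability, for group actions. Our proofs also use Ball's radial integral [13], Moser's method [14], and Lie-bracket averaging [15].

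Section II fixes the notation. Section III states the results, and Section IV works out two examples. Section V contains the proofs, and Section VI concludes.

## II. PRELIMINARIES

Throughout, $n\ge2$, and $\mathbb S\subset\mathbb R^n$ is the unit sphere, with surface measure $d\theta$ and area $|\mathbb S|$. *Homogeneous* means positively homogeneous of degree one in $x$. Smoothness of such maps refers to $x\neq0$. Vector fields act on functions by $XW=\langle\nabla W,X\rangle$, and $[X,Y]=XY-YX$.

For $p>0$, $s\ge0$, and a random variable $Z\ge0$, let
$$\ell_p(s)=\frac{s^p-1}{p},\quad \ell_0(s)=\log s,\quad \|Z\|_p=(\mathbb EZ^p)^{1/p},\quad \|Z\|_0=e^{\mathbb E\log Z}.$$
As $p\downarrow0$, we have $\ell_p\downarrow\ell_0$, and $\|Z\|_p\downarrow\|Z\|_0$ if $Z$ has a finite positive moment. For $\beta>0$, put $\|Z\|_{-\beta}=(\mathbb EZ^{-\beta})^{-1/\beta}$. The reverse Minkowski inequality says that this functional is concave on $(0,\infty]$-valued variables, and that
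$$\int\|Z_s\|_{-\beta}\,ds\le\Big\|\int Z_s\,ds\Big\|_{-\beta}. \tag{2}$$
The relative entropy of probability densities is $\mathsf D(\zeta\|\eta)=\int\zeta\log(\zeta/\eta)$. A closed matrix group is *amenable* if each of its continuous actions on a compact metric space preserves a probability measure.

### A. Gauges and Homogeneous Vector Fields

A *gauge* is a continuous homogeneous function $N$ that is positive for $x\ne0$. It need not be convex or even. We write
$$\operatorname{vol}(N)=\int_{\mathbb S}N^{-n}d\theta,\qquad \langle F\rangle_N=\frac1{\operatorname{vol}(N)}\int_{\mathbb S}F\,N^{-n}d\theta .$$
Thus $\operatorname{vol}(N)$ is $n$ times the Lebesgue measure of $\{N\le1\}$. We use the same notation, with $+\infty$ allowed, when $N\ge0$ has other zeros.

A homogeneous $\mathcal C^1$ field has the form $X(s\theta)=s\,(Y(\theta)+\alpha(\theta)\theta)$, with $Y$ tangent to $\mathbb S$. Its divergence is $\operatorname{div}_{\mathbb S}Y+n\alpha$. Hence $X\mapsto Y$ is a Lie algebra isomorphism from the smooth homogeneous divergence-free fields onto the smooth fields on $\mathbb S$. If $N$ is a smooth gauge and $\eta=N^{-n}$, then, on $\mathbb S$,
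$$X\log N=\alpha+Y\log N=\frac1n\Big(\operatorname{div}X-\frac{\operatorname{div}_{\mathbb S}(\eta Y)}{\eta}\Big). \tag{3}$$
In particular, $\langle X\log N\rangle_N=\frac1n\langle\operatorname{div}X\rangle_N$.

## III. MODEL AND MAIN RESULTS

The plant has main state $x\in\mathbb R^n$ and a logic state $q$ in a finite set $Q$. Its continuous-time dynamics are
$$\dot x=f_q(x)+u_q(t,x),\qquad \dot q=0. \tag{4a}$$
At times $t_1<t_2<\cdots$, it jumps according to
$$x^+=g(x,q,v),\qquad q^+=h(q,v), \tag{4b}$$
where $v$ stands for an i.i.d. sequence of random inputs. We fix $\rho>0$, set $T=1/\rho$, and consider two clocks:

- *Periodic:* $t_k=kT$, as in the examples of [7].
- *Poisson:* the $t_k$ form a Poisson process of rate $\rho$, independent of the inputs.

Both fit the formalism of [8] once a timer is added. In the Poisson case, the timer is not available to the control. Solutions $(x_t,q_t)$ are taken to be right-continuous.

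**Assumption 1.** Each $f_q$ is homogeneous and $\mathcal C^1$. The maps $g$ and $h$ are Borel. The map $g$ is continuous and homogeneous in $x$, and $|g(x,q,v)|\le L|x|$ for some constant $L\ge1$.

The jumps need not be invertible, so projections and resets to zero are allowed.

**Definition 1.** A control $u$ is *incompressible* if it is Borel, vanishes at $x=0$, is globally Lipschitz in $x$ uniformly in $t$, and is $\mathcal C^1$ in $x\ne0$ with $\operatorname{div}_xu=0$. A *vibration* is a control of the form
$$u_q(t,x)=U_q(t)x+w_q(t)\,b(x),\qquad b(x):=|x|e_1-\frac{x_1x}{n|x|}, \tag{5}$$
where $U_q$ and $w_q$ are $T$-periodic extensions of smooth functions on $[0,T]$, both have zero mean, and $\operatorname{tr}U_q\equiv0$. The vibration is *linear* if $w\equiv0$.

**Remark 1.** Since $\operatorname{div}b=0$, vibrations are incompressible. With one mode, $U$ and $w$ are open-loop signals. In that case the condition $\operatorname{tr}U\equiv0$ loses nothing, because a periodic zero-mean multiple of the identity only multiplies solutions by a periodic factor.

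The growth rate of the solution from $(x,q)$ is
$$\lambda_p(u;x,q)=\limsup_{t\to\infty}\frac1{pt}\log\mathbb E|x_t|^p\quad(p>0),\qquad \lambda_0(u;x,q)=\operatorname{ess\,sup}\ \limsup_{t\to\infty}\frac1t\log|x_t| .$$
Let $\lambda_p(u)$ be its supremum over all initial conditions. We call $u$ *$p$-stabilizing* if $\lambda_p(u)<0$.

Next, we introduce the quantity that replaces the trace. For a family of functions $N=(N_q)_{q\in Q}$, let $N_q^+(x)$ denote the random variable $N_{h(q,v)}(g(x,q,v))$. Let $\delta_q=\min_{\mathbb S}\operatorname{div}f_q$.

**Definition 2.** For $p\ge0$, the *average rate* of a family of gauges $N$ in mode $q$ is
$$a_{p,q}(N)=\Big\langle\frac1n\operatorname{div}f_q+\rho\,\mathbb E\,\ell_p\big(N_q^+/N_q\big)\Big\rangle_{N_q}\qquad\text{(Poisson)},$$
$$a_{p,q}(N)=\frac{\delta_q}{n}+\frac\rho n\log\frac{\operatorname{vol}(N_q)}{\operatorname{vol}(\|N_q^+\|_p)}\qquad\text{(periodic)}.$$
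We set
$$\lambda_p^*:=\inf_N\max_{q\in Q}a_{p,q}(N)\in[-\infty,\infty). \tag{6}$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $p\ge0$. For either clock:*

1. *For every incompressible control $u$, there is a mode $q$ such that $\lambda_p(u;x,q)\ge\lambda_p^*$ for Lebesgue almost every $x$.*
2. *For every $\gamma>\lambda_p^*$, there is a vibration with $\lambda_p(u)\le\gamma$. If $p>0$, it can be chosen so that, for some $k>0$,*
$$\mathbb E\big[e^{-p\gamma\sigma}|x_\sigma|^p\big]\le k|x_0|^p \tag{7}$$
*for all initial conditions and all finite stopping times $\sigma$. If $p=0$, it can be chosen so that (7) holds with some positive exponent in place of $p$.*

*In particular, a $p$-stabilizing vibration exists if and only if a $p$-stabilizing incompressible control exists, and this happens if and only if $\lambda_p^*<0$.*

**Remark 2.** Let $\mathcal L$ be the generator of the uncontrolled plant with the Poisson clock, and let $V=N^p$, with $N$ smooth and $p>0$. By (3), $a_{p,q}(N)=\langle\mathcal LV/(pV)\rangle_{N_q}$. Thus, stabilization is possible exactly when a homogeneous Lyapunov-Foster inequality holds *on average over level sets*.

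**Remark 3.** As in [1], any entry of the system matrix may be vibrated. We impose no bound on the amplitude or frequency of the signals, or on the constant $k$.

The criterion extends locally to plants that are not homogeneous.

**Corollary 1.** *Let $(f,g,h)$ satisfy Assumption 1, and let $p>0$. Let $\tilde f$ be locally Lipschitz and $\tilde g$ be Borel, both vanishing at $x=0$, with $\tilde f-f=o(|x|)$ and $\tilde g-g=o(|x|)$ as $x\to0$, uniformly in $v$. Then $\lambda_p^*<0$ if and only if there are a vibration and $k,\alpha,r>0$ for which all solutions of the plant $(\tilde f,\tilde g,h)$ satisfy*
$$\mathbb E\big[|x_t|^p\,\mathbf 1_{\{t<\sigma_r\}}\big]\le ke^{-\alpha t}|x_0|^p,\qquad \sigma_r:=\inf\{t:|x_t|\ge r\}.$$

We now specialize to *linear single-mode plants*, for which $f(x)=Ax$ and $g(x,v)=Gx$ with a bounded random matrix $G=G(v)$. For invertible $G$ and a probability density $\eta$ on $\mathbb S$, let $G\eta$ be the density of $G\theta/|G\theta|$ when $\theta\sim\eta$. If $\eta=N^{-n}$, then $\eta$ is the law of the direction of a uniform point of $\{N\le1\}$. Therefore,
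$$G^{-1}\eta=|\det G|\,(N\circ G)^{-n}. \tag{8}$$
With infima over continuous positive probability densities, define
$$\mathsf H=\inf_\eta\mathbb E\,\mathsf D(G\eta\|\eta)\quad\text{(Poisson)},\qquad \mathsf H=\inf_{\zeta,\eta}\mathbb E\,\mathsf D(G\zeta\|\eta)\quad\text{(periodic)}.$$
The first is a minimal Furstenberg entropy in the sense of [12]. The second is the least mutual information between $G$ and the direction of the state after the jump.

Let $\mathcal G$ be the support of the law of $G$. Let $\Gamma$ be the group generated by $\mathcal G$ for the Poisson clock, and by $\{G_1^{-1}G_2:G_1,G_2\in\mathcal G\}$ for the periodic clock.

**Theorem 2.** *Consider a linear single-mode plant with $G$ and $G^{-1}$ bounded. For either clock:*

1. *$n\lambda_0^*=\operatorname{tr}A+\rho\,\mathbb E\log|\det G|+\rho\,\mathsf H$.*
2. *If $G$ is discrete, with probabilities $\mu_i$, then $0\le\mathsf H\le-\sum_i\mu_i\log\mu_i$.*
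3. *$\mathsf H=0$ if and only if the closure of $\Gamma$ in $GL_n(\mathbb R)$ is amenable. In that case, the infimum of $\lambda_0(u)$ over linear vibrations already equals $\lambda_0^*$.*

**Remark 4.** By item 3, the volume condition $\operatorname{tr}A+\rho\,\mathbb E\log|\det G|<0$ is sufficient for every $A$ exactly in the amenable case. By item 2, a jammer that draws from $m$ volume-preserving matrices is always overcome when $\operatorname{tr}A<-\rho\log m$, however large those matrices are.

Our last result describes what can be achieved in mean square without the field $b$.

**Theorem 3.** *For a linear single-mode plant, the infimum of $\lambda_2(u)$ over linear vibrations equals*
$$\lambda^{\rm lin}=\frac{\operatorname{tr}A}n+\frac\rho{2n}\inf_{P\succ0}\Big(\mathbb E\operatorname{tr}(P^{-1}G^\top PG)-n\Big)\qquad\text{(Poisson)},$$
$$\lambda^{\rm lin}=\frac{\operatorname{tr}A}n+\frac\rho{2n}\inf_{P\succ0}\log\frac{\det\mathbb E[G^\top PG]}{\det P}\qquad\text{(periodic)}.$$
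*No control $U(t)x$ with bounded, Borel, traceless $U$ does better.*

The last infimum is the logarithm of Gurvits' capacity [16] of the operator $P\mapsto\mathbb E[G^\top PG]$.

## IV. EXAMPLES

In both examples, $n=2$ and $A$ is arbitrary.

### 1) Periodic Jamming of One Channel

We apply the jamming law of [7] to the second coordinate. Every $T$ seconds, $G=G_1:=\operatorname{diag}(1,1.5)$ with probability $\xi\in(0,1)$, and $G=\operatorname{diag}(1,0)$ otherwise. Then
$$2\lambda_2^*=\operatorname{tr}A+\rho\log(1.5\,\xi),\qquad 2\lambda^{\rm lin}=\operatorname{tr}A+\rho\log(1.5\sqrt\xi).$$

Indeed, $\|N^+\|_2\ge\sqrt\xi\,N\circ G_1$, so the volume ratio in Definition 2 is at least $1.5\,\xi$. For the reverse bound, let $0<\delta<\frac12$ and
$$N(x)=\max(|x_1|,|x_2|)^{\frac12+\delta}\min(|x_1|,|x_2|)^{\frac12-\delta}.$$
This function has finite volume, vanishes on the axes, and satisfies $N\circ G_1\le1.5^{\frac12+\delta}N$. Its volume ratio is therefore at most $1.5^{1+2\delta}\xi$. Approximate it by the gauges $N+\varepsilon|x|$, and then let $\delta\downarrow0$.

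For $\lambda^{\rm lin}$, a diagonal change of coordinates gives $P$ a unit diagonal and an off-diagonal entry $c$. The ratio of determinants is $2.25\,\xi(1-\xi c^2)/(1-c^2)$, which is least at $c=0$.

Thus, when $\operatorname{tr}A=0$, mean-square stabilization by vibrations is possible exactly when $\xi<2/3$. With linear vibrations, it is possible exactly when $\xi<4/9$.

### 2) Random Shears at Poisson Times

Fix $a\ge2$, and let $G$ be uniform on the four matrices
$$\begin{pmatrix}1&\pm a\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm a&1\end{pmatrix}.$$
These jumps preserve volume. We claim that, independently of $a$,
$$\lambda_p^*=\tfrac12\operatorname{tr}A+\rho\Big(\tfrac34\ell_p(\sqrt3)+\tfrac14\ell_p(1/\sqrt3)\Big). \tag{9}$$
Let $\Psi(y)=y\,\ell_p(\sqrt y)$, which is convex. By (8), we must show that
$$\inf_\eta\ \mathbb E\int\eta\,\Psi(G\eta/\eta)=\tfrac14\Psi(3)+\tfrac34\Psi(\tfrac13).$$
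This is the value found in [12, Thm. D] for the free group acting on itself.

For the lower bound, let $z=x_1/x_2$. Assign the sets $O_G=\{\pm z>1\}$ to the upper shears and $O_G=\{\pm1/z>1\}$ to the lower shears. Up to finitely many points, these four sets partition the circle, and $G$ maps the complement of $O_{G^{-1}}$ into $O_G$. Hence $\mathbb E\,\eta(O_G)=\frac14$ and $s:=\mathbb E\,(G\eta)(O_G)\ge\frac34$. Jensen's inequality, on the event $\{\theta\in O_G\}$ and on its complement, gives the lower bound $\frac14\Psi(4s)+\frac34\Psi(\frac43(1-s))$. This is nondecreasing for $s\ge\frac14$, and it has the required value at $s=\frac34$.

For the upper bound, let $\zeta$ be uniform, and take $\eta\propto\sum_\omega c(\omega)\,\omega\zeta$. The sum runs over reduced words $\omega$ in the four shears. Let $c(\omega)=3^{-|\omega|}$ for $|\omega|\le m$, and $c(\omega)=3^{-m}\vartheta^{|\omega|-m}$ otherwise. Here $\vartheta\in(0,\frac13)$ is fixed and small enough for uniform convergence. By Jensen's inequality,
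$$\mathbb E\int\eta\,\Psi(G\eta/\eta)\le\frac{\sum_\omega c(\omega)\,\mathbb E\,\Psi\big(c(G^{-1}\omega)/c(\omega)\big)}{\sum_\omega c(\omega)}.$$
For $0<|\omega|<m$, the expectation on the right equals $\frac14\Psi(3)+\frac34\Psi(\frac13)$. These words have total weight $\frac43(m-1)$. The others contribute $O(1)$ to both sums. Letting $m\to\infty$ proves (9).

Finally, $\mathbb E\operatorname{tr}(P^{-1}G^\top PG)=2+\frac{a^2}2(P_{11}^2+P_{22}^2)/\det P$, whose minimum is $2+a^2$. We obtain the following thresholds.

| Goal | Necessary and sufficient condition |
|---|---|
| Almost sure stabilization by vibrations | $\operatorname{tr}A<-\frac\rho2\log3$ |
| Mean-square stabilization by vibrations | $\operatorname{tr}A<-\frac43\rho$ |
| Mean-square stabilization by linear vibrations | $\operatorname{tr}A<-\frac12\rho a^2$ |

So the volume condition $\operatorname{tr}A<0$ is insufficient, and the advantage given by the field $b$ is unbounded as $a\to\infty$.

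## V. PROOFS

### A. Proof of Item 1 of Theorem 1

We bound the volume of the set of initial conditions that lead to a small state. The first lemma combines the modes into one inequality. Sums weighted by $c$ run over the modes with $c_q>0$.

**Lemma 1.** *Let $p>0$, and let $\gamma\le\lambda_p^*$ be real. There is a probability vector $c$ on $Q$ such that $\sum_qc_qJ_q(N)\ge0$ for every family of gauges $N$, where*
$$J_q(N)=\operatorname{vol}(N_q)\,(a_{p,q}(N)-\gamma)\qquad\text{(Poisson)},$$
$$J_q(N)=e^{-n\gamma T}\operatorname{vol}(N_q)-e^{-\delta_qT}\operatorname{vol}(\|N_q^+\|_p)\qquad\text{(periodic)}.$$

*Proof.* Put $\beta=p/n$, and use the variable $\eta=N^{-n}$, which ranges over a convex cone. The variable $\eta_q^+$ is linear in $\eta$ where $g\neq0$, and equals $+\infty$ elsewhere. The only nonlinear term of $J_q$ is a positive multiple of
$$\mathbb E\int_{\mathbb S}\eta_q^{1+\beta}(\eta_q^+)^{-\beta}d\theta\qquad\text{or}\qquad-\int_{\mathbb S}\|\eta_q^+\|_{-\beta}\,d\theta .$$
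Both are convex in $\eta$. Thus $J_q$ is convex, with values in $[-\infty,\infty)$. Since $\gamma\le\lambda_p^*$, we have $\max_qJ_q(N)\ge0$ for every $N$.

Consider the set of $y\in\mathbb R^Q$ for which some $N$ satisfies $y_q>J_q(N)$ for all $q$. It is nonempty, open and convex, and it does not contain $0$. So some $c\ne0$ satisfies $c\cdot y\ge0$ on it. The set is closed under increasing coordinates, hence $c\ge0$. Normalize $c$, and let $y\downarrow J(N)$. ∎

Fix $R\ge1$ and a horizon $t_f$ that is a multiple of $T$. Define
$$m(y)=\max\{1/R,\ |y|,\ |y|^2/R\},\qquad\text{so that}\qquad\int_{\mathbb R^n}m^{-n}dy=|\mathbb S|\Big(\frac2n+2\log R\Big).$$
Let $M_{t,q}(x)=\|m(x_{t_f})\|_p$ for the solution with $(x_t,q_t)=(x,q)$, and let $I_q(t)=\int_{\mathbb R^n}M_{t,q}^{-n}dx$.

**Lemma 2.** *With $p,\gamma,c$ as in Lemma 1, every incompressible control satisfies*
$$\sum_qc_qI_q(0)\le e^{-n\gamma t_f}|\mathbb S|\Big(\frac2n+2\log R\Big). \tag{10}$$

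*Proof.* Let $L_0$ be a Lipschitz constant of $f+u$, and let $j(t)$ count the jumps. Pathwise,
$$|x_t|\le e^{L_0(t-s)}L^{j(t)-j(s)}|x_s|\qquad(s\le t). \tag{11}$$
Sample paths also depend continuously on the initial value of $x$. Hence $M_{t,q}$ is continuous, positive, and at most $Cm$, uniformly in $t\le t_f$. Following [13], define homogeneous functions $\hat M_{t,q}$ by
$$\hat M_{t,q}(x)^{-n}=\int_0^\infty M_{t,q}(sx)^{-n}s^{n-1}ds.$$
Then $\operatorname{vol}(\hat M_{t,q})=I_q(t)$. Since $g$ is homogeneous, the same radial integral turns $M^+_{t,q}$ into $\hat M^+_{t,q}$.

*Poisson clock.* With probability at least $e^{-\rho t_f}$ no jump occurs, so also $M_{t,q}\ge m/C$, after enlarging $C$. By dominated convergence, $\hat M_t$ is a family of gauges.

Let $\Phi_t$ be the flow of $f_q+u_q$ from time $0$, and let $V=M^p$. Conditioning on the first jump gives
$$V_{t,q}(\Phi_ty)=e^{-\rho(t_f-t)}m(\Phi_{t_f}y)^p+\int_t^{t_f}\rho e^{-\rho(s-t)}\,\mathbb EV^+_{s,q}(\Phi_sy)\,ds .$$
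Thus the derivative of $V$ along the flow is $-\rho(\mathbb EV^+-V)$, which is at most a constant times $V$ in absolute value. Substitute $x=\Phi_ty$ in $I_q(t)$, and use Liouville's formula and $\operatorname{div}u=0$. The integrand and its derivative are bounded by a multiple of $m(y)^{-n}$. So $I_q$ is absolutely continuous, and
$$\dot I_q=\int_{\mathbb R^n}M_{t,q}^{-n}\Big(\operatorname{div}f_q+n\rho\,\mathbb E\,\ell_p\big(M^+_{t,q}/M_{t,q}\big)\Big)dx .$$
The function $\operatorname{div}f_q$ is constant on rays. On each ray, Hölder's inequality gives
$$\int_0^\infty\big(M^{-n-p}(M^+)^p\big)(s\theta)\,s^{n-1}ds\ \ge\ \big(\hat M^{-n-p}(\hat M^+)^p\big)(\theta).$$
Therefore $\dot I_q\ge n\operatorname{vol}(\hat M_{t,q})\,a_{p,q}(\hat M_t)$. By Lemma 1, $\sum c_q\dot I_q\ge n\gamma\sum c_qI_q$. Integration gives (10).

*Periodic clock.* Let $t$ and $t'=t+T$ be multiples of $T$. Then $M_{t,q}=\|M^+_{t',q}\|_p\circ\Phi$, where $\Phi$ is the flow over $[t,t']$. Its Jacobian is at least $e^{\delta_qT}$. Changing variables, and applying (2) on each ray with $\beta=p/n$, we get
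$$I_q(t)\le e^{-\delta_qT}\int_{\mathbb R^n}\|M^+_{t',q}\|_p^{-n}dx\le e^{-\delta_qT}\operatorname{vol}\big(\|\hat M^+_{t',q}\|_p\big).$$
On $\mathbb S$, each $\hat M_{t',q}$ is bounded and, by Fatou's lemma, upper semicontinuous. It is therefore a decreasing limit of gauges. Lemma 1 and monotone convergence give $\sum c_qI_q(t)\le e^{-n\gamma T}\sum c_qI_q(t')$. Iteration gives (10). ∎

We now prove item 1. We may assume that $\gamma:=\lambda_p^*$ is finite. If $p>0$, choose $q$ with $c_q\ge1/|Q|$. For all $R$ and $t_f$, the solutions from $(x,q)$ satisfy
$$\int_{\mathbb R^n}\|m(x_{t_f})\|_p^{-n}dx\le|Q|\,|\mathbb S|\Big(\frac2n+2\log R\Big)e^{-n\gamma t_f}. \tag{12}$$
If $p=0$, apply the lemmas with the same $\gamma$ to exponents $p_i\downarrow0$. This is allowed because $\lambda^*_{p_i}\ge\gamma$. One mode is selected infinitely often, and monotone convergence gives (12) for that mode and $p=0$.

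Take $R=e^{Kt_f}$, with $K>0$ to be chosen. For each $\gamma'<\gamma$, the integrals (12), multiplied by $e^{n\gamma't_f}$, are summable over $t_f\in T\mathbb N$. Hence, for almost every $x$,
$$\liminf_{t_f\to\infty}\frac1{t_f}\log\|m(x_{t_f})\|_p\ge\gamma. \tag{13}$$

Suppose $p>0$. By (11), $\mathbb E|x_t|^{2p}\le e^{pC_1t}|x|^{2p}$ for some $C_1\ge0$. Also,
$$m(y)^p\le R^{-p}+|y|^p+R^{-p}|y|^{2p}.$$
If $K>C_1-\gamma$, the first and third terms grow, in expectation, at rates below $p\gamma$. So (13) gives $\lambda_p(u;x,q)\ge\gamma$.

Suppose $p=0$, and let $\chi=\limsup t_f^{-1}\log|x_{t_f}|$. By (11), $\chi\le C_2:=L_0+\rho\log L$ almost surely. Moreover, the variables $t_f^{-1}\log m(x_{t_f})$ are bounded in $L^2$, hence uniformly integrable. The reverse Fatou lemma and (13) give
$$\gamma\le\mathbb E\max\{-K,\ \chi,\ 2\chi-K\}.$$
For $K>\max\{C_2,-\gamma\}$, this forces $\mathbb P(\chi\ge\gamma)>0$. ∎

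### B. Proof of Item 2 of Theorem 1

Let $p>0$. We first construct a divergence-free feedback, and then replace it by a vibration.

Let $X_q(t,x)$ be homogeneous fields and $N_q(t,x)$ be gauges, all smooth for $t\in[0,T]$. We say that $N$ *certifies* the rate $\gamma$ for $X$ if the following inequalities hold on $[0,T]\times\mathbb S$ in every mode:
$$(\partial_t+f+X)\log N+\rho\,\mathbb E\,\ell_p(N^+/N)<\gamma,\qquad N(0,\cdot)<N(T,\cdot)\qquad\text{(Poisson)},$$
$$(\partial_t+f+X)\log N<\gamma,\qquad\|N^+(0,\cdot)\|_p<N(T,\cdot)\qquad\text{(periodic)}.$$
Extend $X$ and $N$ periodically from $[0,T)$, and apply $u=X$. By homogeneity and Dynkin's formula, $e^{-p\gamma t}N_{q_t}(t,x_t)^p$ is a nonnegative supermartingale. Since $N$ is comparable to $|x|$, this gives (7). Such a supermartingale has almost surely bounded paths, so also $\lambda_0(u)\le\gamma$. By compactness, the inequalities above hold with a positive margin.

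**Lemma 3.** *Every $\gamma>\lambda_p^*$ is certified for some divergence-free $X$.*

*Proof.* We begin with a version of Moser's method [14]. Let $N(t,\cdot)$ be a smooth family of gauges, and let $F$ be continuous on $[0,T]\times\mathbb S$, with $\langle F\rangle_N<\gamma$ for all $t$. Let $\tilde F$ be a smooth uniform approximation of $F$, and put $\eta=N^{-n}$. Solve
$$\Delta_{\mathbb S}\psi=n\eta\,\big(\tilde F-\langle\tilde F\rangle_N\big),\qquad\int_{\mathbb S}\psi\,d\theta=0.$$
The right side has zero integral, so $\psi$ exists and is smooth in $(t,\theta)$. Let $X$ be the homogeneous divergence-free field with tangential part $\nabla_{\mathbb S}\psi/\eta$. By (3), if the approximation is close enough,
$$X\log N+F=\langle\tilde F\rangle_N+F-\tilde F<\gamma. \tag{14}$$

Now choose gauges $N^0$ with $\max_qa_{p,q}(N^0)<\gamma$. By uniform approximation on $\mathbb S$, they can be taken smooth.

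For the Poisson clock, let $N=e^{\varepsilon t}N^0$ and $F=(\partial_t+f)\log N+\rho\,\mathbb E\,\ell_p(N^+/N)$. By (3), its average in mode $q$ is $a_{p,q}(N^0)+\varepsilon$. For small $\varepsilon>0$, (14) completes the proof.

For the periodic clock, monotone convergence provides smooth gauges $N^1_q$ that exceed $\|(N^0)_q^+\|_p$ on $\mathbb S$ and satisfy
$$\delta_q+\rho\log\big(\operatorname{vol}(N_q^0)/\operatorname{vol}(N_q^1)\big)<n\gamma.$$
Fix $q$. Join the normalizations of $(N_q^0)^{-n}$ and $(N_q^1)^{-n}$ by a smooth path $\zeta_t$ of positive probability densities, and let $d(t)=\int\zeta_t\operatorname{div}f_q$. Let the path stay, for most of the time, at a density concentrated near a minimizer of $\operatorname{div}f_q$. The last inequality then remains true with the time average of $d$ in place of $\delta_q$.

Set $N_q(t,\cdot)=(\nu(t)\zeta_t)^{-1/n}$ on $\mathbb S$. Here $\nu>0$ is determined by $\nu(0)=\operatorname{vol}(N^0_q)$, $\nu(T)=\operatorname{vol}(N^1_q)$, and the requirement that $d-\dot\nu/\nu$ be constant. That constant is less than $n\gamma$. By (3), the function $F=(\partial_t+f)\log N$ has average $(d-\dot\nu/\nu)/n<\gamma$. Again (14) completes the proof. ∎

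Let $\mathfrak{sl}_n$ denote the traceless linear fields. The next lemma is the reason that one nonlinear field suffices. Its planar case is essentially [17, Lemma 6.4].

**Lemma 4.** *The Lie algebra $\mathfrak g$ generated by $\mathfrak{sl}_n$ and $b$ contains every homogeneous divergence-free field whose tangential part is polynomial.*

*Proof.* Identify fields with their tangential parts, and let $Z_i=e_i-\theta_i\theta$. Then $b=Z_1$. Since $\sum_i\theta_iZ_i=0$, we have $\mathfrak{sl}_n=\operatorname{span}\{\theta_jZ_i\}$. Every tangent field $Y$ equals $\sum_i\langle Y,e_i\rangle Z_i$. So it suffices to show that $\varphi Z_j\in\mathfrak g$ for every monomial $\varphi$.

If $\varphi$ has degree $k$, then $Z_i\varphi=\partial_i\varphi-k\theta_i\varphi$. Also, $[Z_i,Z_j]=\theta_iZ_j-\theta_jZ_i$. Therefore,
$$[Z_i,\varphi Z_j]=(\partial_i\varphi)Z_j-(k-1)\theta_i\varphi Z_j-\theta_j\varphi Z_i. \tag{15}$$
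For $i\ne1$ and $\Xi=\theta_1Z_i-\theta_iZ_1\in\mathfrak{sl}_n$, this gives
$$[Z_1,\Xi]=Z_i,\qquad[Z_i,\Xi]=-Z_1. \tag{16}$$
So the claim holds in degrees $0$ and $1$. Suppose it holds up to degree $k\ge1$. By (15), for all $i,j$ and all $\varphi$ of degree $k$,
$$(k-1)\theta_i\varphi Z_j+\theta_j\varphi Z_i\equiv0\pmod{\mathfrak g}.$$
If $k\ne2$, this relation and the one with $i,j$ exchanged give $\theta_i\varphi Z_j\equiv0$.

If $k=2$, fix $r$, and let $B_{lij}$ be the class of $\theta_r\theta_l\theta_iZ_j$. It is symmetric in its first two indices and antisymmetric in its last two. Hence
$$B_{lij}=-B_{lji}=-B_{jli}=B_{jil}=B_{ijl}=-B_{ilj}=-B_{lij},$$
so it vanishes. ∎

The last lemma is an iterated Lie-bracket approximation in the spirit of [15], applied to the certificate.

**Lemma 5.** *Let $\mathfrak a$ be $\mathfrak{sl}_n$ or $\mathfrak{sl}_n+\mathbb Rb$. Suppose that $\gamma$ is certified for a field $X_q(t)$ with values in a finite-dimensional subspace of the Lie algebra generated by $\mathfrak a$. Then $\gamma$ is certified for a vibration with values in $\mathfrak a$.*

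*Proof.* We apply the same construction in every mode, and omit $q$. Let $\beta_1,\dots,\beta_d$ be a basis of $\mathfrak a$. The finite-dimensional spaces $\mathfrak a_1=\mathfrak a$ and $\mathfrak a_{k+1}=\mathfrak a+[\mathfrak a_k,\mathfrak a]$ increase to the generated Lie algebra. By (16) and $[\mathfrak{sl}_n,\mathfrak{sl}_n]=\mathfrak{sl}_n$, we have $\mathfrak a\subset[\mathfrak a_2,\mathfrak a]$. So, for some $k$,
$$X(t)=X_0(t)+\sum_{j=1}^d[\alpha_j(t),\beta_j], \tag{17}$$
where $\alpha_j(t)\in\mathfrak a_k$ and $X_0(t)\in\mathfrak a$ are smooth, and $X_0$ has zero mean. At this first step we can take $X_0=0$. Define
$$\Omega(t,\tau)=\sum_j\sqrt{2j}\,\big(\alpha_j(t)\cos j\tau+\beta_j\sin j\tau\big),\qquad X_\varepsilon(t)=X_0(t)+\varepsilon^{-1/2}\Omega(t,t/\varepsilon).$$
For a smooth function $W(t,x)$, let
$$W_1=\sum_j\sqrt{2/j}\,\big((\beta_jW)\cos j\tau-(\alpha_jW)\sin j\tau\big).$$
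Then $\partial_\tau W_1=-\Omega W$, and the mean of $\Omega W_1$ over $\tau$ is $\sum_j[\alpha_j,\beta_j]W$. Let $W_2$ be the $\tau$-periodic zero-mean solution of $\partial_\tau W_2=\sum_j[\alpha_j,\beta_j]W-\Omega W_1$. Set $W_\varepsilon=W+\sqrt\varepsilon\,W_1+\varepsilon W_2$, evaluated at $\tau=t/\varepsilon$. Direct differentiation gives, uniformly on $[0,T]\times\mathbb S$,
$$W_\varepsilon=W+O(\sqrt\varepsilon),\qquad(\partial_t+f+X_\varepsilon)W_\varepsilon=(\partial_t+f+X)W+O(\sqrt\varepsilon). \tag{18}$$
By integration by parts, the mean of $X_\varepsilon$ over $[0,T]$ is $O(\sqrt\varepsilon)$. Since $\nabla_xW_\varepsilon$ is bounded on $\mathbb S$, we can subtract this mean from $X_\varepsilon$ without affecting (18).

Take $W=\log N$, where $N$ is the given certificate. Then $W_1$ and $W_2$ are constant on rays, so $e^{W_\varepsilon}$ is a gauge. For small $\varepsilon$, (18) shows that it certifies $\gamma$ for a zero-mean field with values in $\mathfrak a_k$. Fix such an $\varepsilon$.

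If $k>1$, write this field in the form (17), with $k-1$ in place of $k$, using a fixed linear decomposition of $\mathfrak a_k$. By linearity, the new $X_0$ has zero mean. Repeat the construction until the values lie in $\mathfrak a_1$. ∎

To finish the proof, take $X$ from Lemma 3. Approximate the coefficients $\langle Y,e_i\rangle$ of its tangential part in $\mathcal C^1$ by polynomials in $(t,\theta)$. The corresponding divergence-free fields converge to $X$ uniformly on $[0,T]\times\mathbb S$, so the certificate persists. Lemmas 4 and 5 now give the required vibration.

For $p=0$, monotone convergence gives $a_{p',q}(N)\downarrow a_{0,q}(N)$ as $p'\downarrow0$. So $\gamma>\lambda_0^*$ implies $\gamma>\lambda_{p'}^*$ for some $p'>0$, and the case just proved applies. ∎

### C. Proof of Corollary 1

Suppose $\lambda_p^*<0$, and take a vibration with a certified rate $\gamma<0$. The certifying inequalities have a positive margin and are invariant under scaling. Hence they hold for $(\tilde f,\tilde g)$ when $0<|x|<r$, for some $r>0$. The process $e^{-p\gamma t}N^p\,\mathbf 1_{\{t<\sigma_r\}}$ is then a supermartingale, which gives the bound.

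Conversely, apply the bound to the initial condition $sx$, and divide by $s^p$. Vibrations are homogeneous. So, as $s\downarrow0$, the solutions divided by $s$ converge pathwise on $[0,t]$ to the solution of (4) from $x$. In particular, $t<\sigma_r$ for small $s$. Fatou's lemma gives $\lambda_p(u)\le-\alpha/p$, and Theorem 1 gives $\lambda_p^*<0$. ∎

### D. Proof of Theorem 2

*Item 1.* Normalize $N$ so that $\eta=N^{-n}$ is a probability density. By (8),
$$\mathbb E\,\mathsf D(G\zeta\|\eta)=\mathbb E\,\mathsf D(\zeta\|G^{-1}\eta)=\int_{\mathbb S}\zeta\log\big(\zeta\,\|N^+\|_0^n\big)d\theta-\mathbb E\log|\det G|.$$
For $\zeta=\eta$, the integral equals $n\langle\mathbb E\log(N^+/N)\rangle_N$. Its minimum over $\zeta$ is $-\log\operatorname{vol}(\|N^+\|_0)$, attained at $\zeta\propto\|N^+\|_0^{-n}$. Taking the infimum over $N$ gives the formula for each clock.

*Item 2.* Let $\mathcal P\eta=\sum_i\mu_iG_i\eta$. Since $\mu_iG_i\eta\le\mathcal P\eta$, we have $\mathbb E\,\mathsf D(G\eta\|\mathcal P\eta)\le-\sum_i\mu_i\log\mu_i$. This settles the periodic case. For the Poisson case,
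$$\mathbb E\,\mathsf D(G\eta\|\eta)=\mathbb E\,\mathsf D(G\eta\|\mathcal P\eta)+\mathsf D(\mathcal P\eta\|\eta),$$
so it suffices to make the last term small.

We use a truncated Abel sum, as suggested by [12]. Let $\zeta$ be uniform, let $s\in(0,1)$, and let $\eta=\sum_{k=0}^mc_k\mathcal P^k\zeta$, with weights $c_k\propto s^k$. Apply the log-sum inequality, pairing $c_{k-1}\mathcal P^k\zeta$ with $c_k\mathcal P^k\zeta$, and $c_m\mathcal P^{m+1}\zeta$ with $c_0\zeta$. By (8), $\mathcal P^k\zeta\le e^{Ck}\zeta$ for some $C\geq0$. Therefore,
$$\mathsf D(\mathcal P\eta\|\eta)\le\log(1/s)+C(m+1)s^m.$$
Let $m\to\infty$, and then $s\uparrow1$.

*Item 3.* Call a matrix group *conformally triangular* if it is block upper triangular in some basis, with the following additional property. The space of each diagonal block splits into fixed coordinate subspaces, which the block of every element permutes by similarities. The next lemma is classical in substance [10], [18]. We prove it in the form that we need.

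**Lemma 6.** *Suppose that, for every $\Gamma$-invariant subspace $E\neq\mathbb R^n$, the group $\Gamma$ preserves a probability measure on the projective space of $\mathbb R^n/E$. Then $\Gamma$ is conformally triangular.*

*Proof.* It suffices to find, in each such quotient, a nonzero invariant subspace with the required splitting. Let $\nu$ be the invariant measure. Consider the subspaces of least dimension that have positive mass. Distinct ones meet in null sets. So those of largest mass form a finite family $E_1,\dots,E_r$, which $\Gamma$ permutes. Let $\Gamma_1$ be the normal subgroup of finite index that preserves each $E_i$.

For $B\in\Gamma_1$, let $\chi_i(B)=|\det(B|_{E_i})|^{1/\dim E_i}$. The maps $B/\chi_i(B)$ are bounded on $E_i$. Otherwise, after rescaling, a sequence of them would converge to a nonzero singular map. Its kernel is $\nu$-null, so invariance would force $\nu|_{E_i}$ to be carried by its range. This contradicts the minimality of the dimension.

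For each of these characters $\chi$, let $F_\chi$ be the sum of the $E_i$ with $\chi_i=\chi$. The maps $B/\chi(B)$ form a bounded group on $F_\chi$. Some $B\in\Gamma_1$ gives distinct values to distinct characters, because an additive subgroup of $\mathbb R^r$ covered by finitely many linear hyperplanes lies in one of them. The powers of this $B$ have distinct growth rates on the spaces $F_\chi$. So their sum is direct.

The group $\Gamma$ permutes the $F_\chi$. The stabilizer of $F_\chi$ contains $\Gamma_1$ with finite index, so it is bounded modulo scalars on $F_\chi$. It therefore acts by similarities for some inner product. Transporting this inner product along the orbit of $F_\chi$ gives the splitting. ∎

If the closure of $\Gamma$ is amenable, Lemma 6 applies. Conversely, a conformally triangular group lies in a closed group that has a solvable normal subgroup with compact quotient, so its closure is amenable. It remains to relate conformal triangularity to $\mathsf H$.

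Suppose $\mathsf H=0$, and take minimizing densities $\zeta_k,\eta_k$, with $\zeta_k=\eta_k$ for the Poisson clock. By Pinsker's inequality, along a subsequence, $\|G\zeta_k-\eta_k\|_{L^1}\to0$ almost surely. Hence $\|B\zeta_k-\zeta_k\|_{L^1}\to0$ for a dense set of the generators $B$ of $\Gamma$. A proper invariant subspace $E$ is null for $\zeta_k$. We can therefore push $\zeta_k$ forward to the projective space of $\mathbb R^n/E$. Any weak limit is $\Gamma$-invariant, so Lemma 6 applies.

Now suppose that $\Gamma$ is conformally triangular, and let $\bar\lambda=(\operatorname{tr}A+\rho\,\mathbb E\log|\det G|)/n$. We show that linear vibrations achieve every almost sure rate above $\bar\lambda$. Theorem 1 and item 1 then give $\mathsf H=0$ and the last assertion of item 3.

We use two standard facts about i.i.d. invertible matrices $B_k$ with $\mathbb E\log^+\|B_1^{\pm1}\|<\infty$. First, $k^{-1}\log\|B_k\cdots B_1\|$ converges almost surely to $\inf_kk^{-1}\mathbb E\log\|B_k\cdots B_1\|$ [19]. Second, for block triangular matrices this limit is the largest of the limits for the diagonal blocks [20].

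For the Poisson clock, let $B_0=I$. For the periodic clock, fix $G_0\in\mathcal G$ and let $B_0=R_0G_0^{-1}$. Here $R_0$ is the identity or the reflection of the first basis vector, chosen so that $\det B_0>0$. In both cases, the matrices $B_0G$ have the conformally triangular form. By splitting blocks along orbits, we may assume that, in each block, the permutations of positive probability generate a transitive group.

Let block $i$ have size $n_i$, and let $\kappa_i=n_i^{-1}\mathbb E\log|\det(B_0G)_i|$. A product of independent copies of this block maps each coordinate subspace by a similarity. The logarithm of its ratio is an additive functional of an irreducible finite Markov chain with i.i.d. inputs. So all these ratios have the same exponential rate. Taking determinants shows that this rate is $\kappa_i$.

Let $\Lambda$ be block diagonal, and equal to $(\bar\lambda-\rho\kappa_i)I$ on block $i$. Then $\operatorname{tr}\Lambda=\operatorname{tr}A-\rho\log\det B_0$. For the Poisson clock, take $K=\Lambda-A$, which is traceless. For the periodic clock, we have $\det(e^{T\Lambda}B_0)=e^{T\operatorname{tr}A}$. Since $SL_n(\mathbb R)$ is connected, there is a smooth traceless $K(t)$ for which $A+K(t)$ has transition matrix $e^{T\Lambda}B_0$ over $[0,T]$.

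Apply $u=Kx$. The transition matrices over successive periods, including jumps, are i.i.d. Up to a fixed conjugation, they are block triangular, and every diagonal block grows at rate $\bar\lambda$. So the transition matrix $\Pi(t)$ satisfies
$$\inf_k\frac1{kT}\,\mathbb E\log\|\Pi(kT)\|=\bar\lambda.$$

Write $K(t)x$ in the form (17), with $X_0=0$ and $\alpha_j,\beta_j\in\mathfrak{sl}_n$. Let $u_\varepsilon$ be the resulting linear vibration. Apply (18) to the coordinate functions $W=x_i$. By Gronwall's inequality, the transition matrices of the flow under $u_\varepsilon$ converge to those of $A+K$, uniformly on $0\le s\le t\le T$. By dominated convergence, $\mathbb E\log\|\Pi(kT)\|$ converges for each $k$. The first fact above gives $\limsup_{\varepsilon\downarrow0}\lambda_0(u_\varepsilon)\le\bar\lambda$. ∎

### E. Proof of Theorem 3

For the lower bound, assume $\lambda^{\rm lin}>-\infty$, and let $u=U(t)x$ with $U$ traceless. Then $\mathbb E[|x_{t_f}|^2\mid x_t=x]=x^\top P_tx$, with $P_{t_f}=I$. For the Poisson clock, $P_t\succ0$ and
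$$-\dot P=(A+U)^\top P+P(A+U)+\rho\big(\mathbb E[G^\top PG]-P\big).$$
Hence $-\frac d{dt}\log\det P_t\ge2n\lambda^{\rm lin}$. For the periodic clock, $P_{kT}=\Phi^\top\mathbb E[G^\top P_{(k+1)T}G]\,\Phi$, with $\det\Phi=e^{T\operatorname{tr}A}$. In both cases, $\det P_0\ge e^{2n\lambda^{\rm lin}t_f}$, so $\operatorname{tr}P_0\ge ne^{2\lambda^{\rm lin}t_f}$. The solution from some basis vector therefore has rate at least $\lambda^{\rm lin}$.

For the upper bound, take $N=(x^\top P(t)x)^{1/2}$. The function $F$ in the proof of Lemma 3 is then $x^\top\Theta x/x^\top Px$ for a symmetric matrix $\Theta(t)$. The traceless matrix $K=-P^{-1}\Theta+\frac1n\operatorname{tr}(P^{-1}\Theta)I$ satisfies
$$(Kx)\log N+F=\tfrac1n\operatorname{tr}(P^{-1}\Theta).$$

Let $\gamma>\lambda^{\rm lin}$, and choose $\bar P\succ0$ for which the expression in Theorem 3 is below $\gamma$. For the Poisson clock, take $P(t)=e^{\varepsilon t}\bar P$. Then
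$$2\Theta=\dot P+A^\top P+PA+\rho\big(\mathbb E[G^\top PG]-P\big).$$
For the periodic clock, join $\bar P$ to $\mathbb E[G^\top\bar PG]+\varepsilon I$ by a smooth positive definite path with $\log\det P(t)$ affine. Then $2\Theta=\dot P+A^\top P+PA$.

In both cases, $\frac1n\operatorname{tr}(P^{-1}\Theta)<\gamma$ for small $\varepsilon>0$. So $N$ certifies $\gamma$ for $Kx$, with $p=2$. Lemma 5, with $\mathfrak a=\mathfrak{sl}_n$, gives a linear vibration. ∎

## VI. CONCLUSIONS

We obtained a necessary and sufficient condition for vibrational stabilization of homogeneous stochastic hybrid systems with known logic modes and periodic or Poisson jumps of bounded gain. Matrix vibrations, together with one fixed nonlinear field, approach the best growth rate of any incompressible feedback. For linear single-mode plants with uniformly invertible jumps, the volume condition needs an entropy correction, which vanishes exactly in the amenable case. The results do not cover state-triggered jumps, hidden modes, or constraints on the amplitude and location of the vibrations.
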